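# Formal Approximations of the Transient Distributions of Lévy-Driven Queues over Long Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michel and Siegle approximate queues with one-sided compound Poisson input by a Markov chain on a grid of width $\Delta$. Apart from a truncation term, their bound on the Wasserstein error at time $t$ grows like $\Delta t$. We construct a chain on the same grid for arbitrary Lévy input and bound its error before truncation. For compound Poisson input with drift and jump rate $\lambda$, the error is at most $2\Delta+4\Delta\sqrt{\lambda t}$. If the Lévy measure has a density which is non-increasing away from the origin on each side, the error is at most $C\Delta$ for all times, loads and initial distributions, with $C$ an absolute constant. The same holds with an input-dependent constant if the input has finite mean and either has a Brownian part or is compound Poisson with a non-singular jump distribution. For non-deterministic input with finite mean, the error tends to zero uniformly in time and initial distribution if and only if the input is non-lattice. Truncation is bounded separately.

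## 1 Introduction

A numerical method for a Markov process with continuous state space makes a small error in each step. The simplest formal guarantee adds up these errors, so it deteriorates in proportion to the time horizon. This paper shows that for queues with Lévy input the accumulation can often be avoided entirely.

Consider, for instance, a server which runs close to its capacity or above it. Its workload approaches equilibrium slowly or not at all, so transient distributions are needed at large times. With a bound proportional to the horizon, looking ten times further ahead requires a grid which is ten times finer. We would prefer to choose the grid width from the desired accuracy alone. For the M/G/1 queue this turns out to be possible, at every load, whenever the job sizes have a density and a finite mean.

### 1.1 Literature review

Our starting point is the work of Michel and Siegle [11] on compound Poisson input with one-sided jumps. For an M/G/1 queue with unit speed, arrival rate $\lambda$ and job size $B$, their a priori Wasserstein bound at a multiple $t$ of $\Delta$ is
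$$\Delta+t\left(\lambda\Delta e^{-\lambda\Delta}+\lambda(1-e^{-\lambda\Delta})\,\mathbb E B\right)\;\approx\;\Delta+\lambda(1+\lambda\,\mathbb EB)\,\Delta t,\tag{1}$$
plus a truncation term. The linear growth is a property of their chain: away from the boundaries, the mean of one step is off by $\lambda^2\Delta^2\,\mathbb EB+O(\Delta^3)$. They name a Brownian part and two-sided input as open extensions. Michel [10] later bounded the Wasserstein error of aggregations of finite chains in terms of coarse Ricci curvature. At curvature zero, that bound is again linear in time.

Mijatović, Vidmar and Jacka [12, 13] give convergence rates of grid approximations for transition densities and scale functions of Lévy processes. Discretizing jumps so that moments are preserved is an established idea, used by Gerber [5] for aggregate claims and by Tankov [16] for Lévy-driven SDEs.

The closest work in method is that of González Cázares and Mijatović [7], which improves on Dia [3]. They replace the small jumps of a Lévy process by Brownian motion and compare the extrema of the two processes through a shared stick-breaking representation. Their Wasserstein bound [7, Theorem 3] grows like $\log t$. We take this comparison from them (Lemma 2 below). For our chain, an additional argument removes the logarithm.

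### 1.2 Our contribution

We define one explicit chain for every Lévy input and prove the following about its error before truncation.

- Theorem 1 gives bounds with explicit constants. For compound Poisson input, which includes all models of [11], the growth in time drops from $t$ to $\sqrt t$ without any moment assumption. The bound stops growing if, in addition, the queue is stable, the jumps have finite variance and the initial workload is bounded.
- Theorem 2, the main result, gives the bound $O(\Delta)$ uniformly in time and initial distribution, without a stability assumption. It covers all M/G/1 queues whose job size distribution is non-singular with finite mean, and all inputs with finite mean and a Brownian part. For monotone Lévy densities the constant is absolute. Among non-deterministic inputs with finite mean, the theorem also determines exactly when the uniform error tends to zero.
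- Theorem 3 shows that the restrictions are not specific to our chain. For deterministic job sizes and suitable $\Delta$, every space-homogeneous chain with a small time step has a worst-case error which grows like $\Delta\sqrt{\lambda t}$ until it is comparable to the job size.

The constants in Theorem 2 are not evaluated, and the proof would give large values. For short horizons, (1) can be smaller than our explicit bounds.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the supremum norm and $C$ is an absolute constant whose value may change from line to line.

### 2.1 Lévy-driven queues

Let $X$ be a real Lévy process with semigroup $\mathcal P_tf(z)=\mathbb Ef(z+X_t)$ and generator
$$Lf(z)=\gamma f'(z)+\tfrac{\sigma^2}2f''(z)+\int\big(f(z+y)-f(z)-yf'(z)\mathbf 1_{|y|\le1}\big)\,\Pi(dy).$$
Write $\varphi(u)=\mathbb Ee^{iuX_1}$ and
$$K(dy)=\sigma^2\delta_0(dy)+y^2\,\Pi(dy),\qquad h(r)=\int\frac{K(dy)}{\max\{r,|y|\}^2}\quad(r>0).$$
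We always assume $K\ne0$, which only excludes deterministic input. The function $h$ is finite and non-increasing, and $r^2h(r)$ is non-decreasing.

We call $X$ *compound Poisson* if $\sigma=0$ and $\lambda:=\Pi(\mathbb R)<\infty$. Any drift and jumps of both signs are allowed, and $B$ denotes the absolute size of a jump. We call $X$ *lattice* if $\sigma=0$ and $\Pi$ is concentrated on $a\mathbb Z$ for some $a>0$. If $X$ is non-lattice, then $|\varphi(u)|<1$ for all $u\neq0$.

The workload started from $Q_0\ge0$, independent of $X$, is
$$Q_t=\max\Big\{Q_0+X_t,\ \sup_{0\le s\le t}(X_t-X_s)\Big\}.\tag{2}$$
Its law is denoted by $\mu_t$. Put $A^+=\sup_{s\le t}X_s$ and $A^-=A^+-X_t$. For $Q_0=x$, time reversal gives
$$Q_t\overset d=A^++(x-A^-)^+.\tag{3}$$

We need two known facts. The first is the *stick-breaking representation*, due to Pitman and Uribe Bravo [15] and proved for all Lévy processes in [6, Theorem 1 and (2.2)]. Let $\ell_1$ be uniform on $[0,t]$, let $\ell_2$ be conditionally uniform on $[0,t-\ell_1]$, and so on. Given $(\ell_n)$, let $\xi_n$ be independent with the laws of $X_{\ell_n}$. Then, for measurable $F\ge 0$,
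$$(A^+,A^-)\overset d=\Big(\sum_n\xi_n^+,\ \sum_n\xi_n^-\Big),\qquad \mathbb E\sum_nF(\ell_n)=\int_0^tF(s)\,\frac{ds}s.\tag{4}$$

The second is the concentration inequality for infinitely divisible laws (see [4] and [14, Chapter III]):
$$\sup_z\mathbb P\big[X_s\in[z,z+r]\big]\le C\,(s\,h(r))^{-1/2}.\tag{5}$$

### 2.2 The Wasserstein distance

The distance $\mathrm{WD}(\mu,\nu)$ is the infimum of $\mathbb E|Y-Y'|$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$. By Kantorovich–Rubinstein duality,
$$\mathrm{WD}(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big|:\ f\text{ bounded and 1-Lipschitz}\Big\}.$$
This identity needs no moment assumption.

### 2.3 Functions with bounded spectrum

The spectrum of a bounded continuous function is the support of its distributional Fourier transform. Convolution with a finite measure does not enlarge it. If the spectrum of $g$ lies in $[-1/r,1/r]$, then $g$ is smooth and $\|g'\|\le\|g\|/r$ by *Bernstein's inequality* [2, Chapter 11].

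Let $\mathcal A_r$ be the space of bounded continuous real functions with spectrum in $\{u:1/(4r)\le|u|\le1/r\}$. *Bohr's inequality* [8] gives the converse estimate
$$\|g\|\le2\pi r\,\|g'\|\qquad(g\in\mathcal A_r).\tag{6}$$
We define the *smoothing time* of $X$ at scale $r$ by
$$T(r)=\inf\big\{t\ge0:\ \|\mathcal P_tg\|\le\tfrac12\|g\|\text{ for all }g\in\mathcal A_r\big\}.$$
If it is finite, the infimum is attained and positive, since $t\mapsto\mathcal P_tg$ is continuous in $\|\cdot\|$.

## 3 Discretization with Formal Error Bounds

Fix $\Delta>0$. We construct a chain on $\{0,1,2,\dots\}$, started at the integer nearest to $Q_0/\Delta$ (ties are rounded up). Its distribution $p_t$ is lifted to the half-line as in [11]:
$$\widetilde\mu_t=p_t(0)\,\delta_0+\sum_{i\ge1}p_t(i)\,U\big((i-1)\Delta,i\Delta\big),\tag{7}$$
where $U$ denotes a uniform distribution. Truncation to finitely many states is treated at the end of Section 3.2.

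### 3.1 Transition matrix of the discretized model

We round the measure $K$ to the grid, rather than the jump distribution. For a function $R$, let $IR$ be its piecewise linear interpolant at the nodes $\Delta\mathbb Z\setminus\{0\}$. The origin is not a node, so one cell is $[-\Delta,\Delta]$. Let $H_j$ be the interpolant which equals $1$ at $j\Delta$ and $0$ at the other nodes, and let $\iota(y)=1/y$. Define
$$q_j=\frac1{(j\Delta)^2}\int H_j\,dK\quad(j\ne0),\qquad c=\gamma+\int\Big(\frac{\mathbf 1_{|y|>1}}y-I\iota(y)\Big)K(dy).\tag{8}$$
We have $\sum_jq_j\le4h(\Delta)<\infty$. The integral defining $c$ converges because $I\iota$ is bounded and $I\iota(y)-1/y=O(|y|^{-3})$ at infinity.

Let $Z$ be the pure jump process which jumps by $j\Delta$ at rate $q_j$, and put $\widetilde X_t=ct+Z_t$. A tilde marks objects which belong to $\widetilde X$. By (8), $\widetilde X_1$ has the same mean and variance as $X_1$ whenever these exist. Rounding increases $\max\{r,|y|\}$ by at most $\Delta$, so
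$$\widetilde h(r)\ge h(r)/4\qquad(r\ge\Delta).\tag{9}$$

The chain jumps from $i$ to $(i+j)^+$ at rate $q_j$. Let $G$ be the generator of these jumps. At each positive multiple of $\tau=\Delta/|c|$, the chain also moves from $i$ to $(i+\operatorname{sgn}c)^+$. Let $J$ be the matrix of this move. The transition matrix over one step and the transient distribution are
$$P=e^{\tau G}J,\qquad p_t^{\mathsf T}=p_0^{\mathsf T}P^ne^{(t-n\tau)G},\qquad n=\lfloor t/\tau\rfloor.$$
If $c=0$, then $J$ is the identity and $\tau>0$ is arbitrary.

### 3.2 Error bounds

Write $\mathrm{err}(t)=\mathrm{WD}(\mu_t,\widetilde\mu_t)$. Let $\mathrm{err}^*$ be the supremum of $\mathrm{err}(t)$ over all $t\ge0$ and all initial distributions.

**Theorem 1.** *Let $\Delta>0$ and $t\geq 0$.*

*(a) For every input, every initial distribution and every $r>0$,*
$$\mathrm{err}(t)\le2\Delta+8r+4t\Delta^2h(r)/r.$$
*In particular, $r=\sqrt\Delta$ gives $\mathrm{err}(t)=O(\sqrt\Delta)$ as $\Delta\to0$ with $t$ fixed.*

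*(b) If $X$ is compound Poisson, then $\mathrm{err}(t)\le2\Delta+4\Delta\sqrt{\lambda t}$ for every initial distribution.*

*(c) If $X$ is compound Poisson, $\mathbb EX_1=-m<0$, $\operatorname{Var}X_1=w<\infty$ and $Q_0\le x_0$, then*
$$\mathrm{err}(t)\le2\Delta+8\Delta\sqrt{\lambda s_0},\qquad s_0=\max\Big\{\frac1\lambda,\ \frac{8w}{m^2},\ \frac{4(x_0+\Delta)}m,\ \frac{16\lambda\Delta^2}{m^2}\Big\}.$$

Call a Lévy measure *monotone* if it has a density which is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. The zero measure is included. Examples are the Lévy measures of stable, gamma, variance gamma and normal inverse Gaussian processes, and that of the M/M/1 input.

**Theorem 2.**

*(a) There is an absolute constant $C$ such that $\mathrm{err}^*\le C\Delta$ for all $\Delta>0$, all $\gamma$, all $\sigma$ and all monotone $\Pi$.*

*(b) Let $\mathbb E|X_1|<\infty$, and assume one of the following:*

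- *$\sigma>0$;*
- *$X$ is compound Poisson and some convolution power of $\Pi$ has a non-zero absolutely continuous part;*
- *the restriction of $\Pi$ to some interval $(-\delta,\delta)$ is non-zero and monotone.*

*Then $\mathrm{err}^*\le C_X\Delta$ for all $\Delta\le1$. The constant $C_X$ does not depend on $\gamma$ and is unchanged if $K$ is multiplied by a positive number. For an M/G/1 queue it therefore depends only on the job size distribution.*

*(c) Let $\mathbb E|X_1|<\infty$. Then $\mathrm{err}^*\to0$ as $\Delta\to0$ if and only if $X$ is non-lattice.*

The order $\Delta$ is optimal for $\mathrm{err}^*$, since every law of the form (7) is at distance at least $\Delta/4$ from $\delta_{\Delta/2}$.

For further lower bounds, consider any chain on $\{0,1,\dots\}$ which is lifted by (7) and starts in a deterministic state when $Q_0=x$. Call it *space-homogeneous with step $\tau$* if there is a random walk $(Y_n)$ on $\Delta\mathbb Z$ with the following property: for each $n$, the displacement of the chain at time $n\tau$, multiplied by $\Delta$, converges in law to $Y_n$ as $x\to\infty$. Both our chain and the untruncated chain of [11] are of this type.

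**Theorem 3.** *Every space-homogeneous chain with step $\tau$ satisfies the following.*

*(a) Let $X$ be lattice, and let $a$ be maximal such that $\Pi$ is concentrated on $a\mathbb Z$. If $a/\Delta$ is irrational, then $\mathrm{err}^*\ge a/(2\pi)-\Delta/2$.*

*(b) Let $\sigma=0$ and $\Pi=\lambda\delta_a$, where $2a/\Delta$ is a positive odd integer. If $\tau\le1/\lambda$ and $t\ge2/\lambda$, then, with an absolute constant $c_0>0$,*
$$\sup_{Q_0=x\geq 0}\ \sup_{s\le t}\ \mathrm{err}(s)\ge c_0\min\{a,\Delta\sqrt{\lambda t}\}-\Delta/2.$$

Theorem 3 is proved in Appendix 2. The upper bounds are obtained in four steps:

- We replace the chain by the queue with input $\widetilde X$, at a cost of $2\Delta$.
- We bound the difference of the generators of $X$ and $\widetilde X$.
- We use (4) to pass from the inputs to the queues. This gives Theorem 1.
- We split the test functions according to spatial scale, and show that the error at scale $r$ accumulates only for a time of order $T(r)$. This gives Theorem 2.

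#### Error caused by rounding the state

Let $\widehat Q_t$ be $\Delta$ times the state of the chain. It is given by (2) with the rounded initial value and the input
$$\widehat X_t=Z_t+\Delta\operatorname{sgn}(c)\lfloor t/\tau\rfloor.$$
Every increment of $\widehat X$ is within $\Delta$ of the corresponding increment of $\widetilde X$. Let $\widetilde Q$ be the queue with input $\widetilde X$ started at $Q_0$. Then (2) gives $|\widehat Q_t-\widetilde Q_t|\le3\Delta/2$. The lifting (7) costs at most $\Delta/2$. By duality, (3) and conditioning on $Q_0$,
$$\mathrm{err}(t)\le2\Delta+\sup_\Phi\big|\mathbb E\Phi(A^+,A^-)-\mathbb E\Phi(\widetilde A^+,\widetilde A^-)\big|.\tag{10}$$
Here $\Phi(\alpha,\beta)=f(\alpha+(x-\beta)^+)$, where $f:\mathbb R\to\mathbb R$ is bounded and 1-Lipschitz and $x$ lies in the support of $Q_0$. Each such $\Phi$ is bounded on $\mathbb R^2$ and 1-Lipschitz in each variable.

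#### Error caused by rounding the input

Let $D=\widetilde L-L$. All operators below are convolutions and commute with each other. For $f\in C_b^\infty$, differentiation of $u\mapsto\widetilde{\mathcal P}_u\mathcal P_{s-u}f$ gives
$$\widetilde{\mathcal P}_sf-\mathcal P_sf=\int_0^s\widetilde{\mathcal P}_u\mathcal P_{s-u}Df\,du.\tag{11}$$

**Lemma 1.** *Let $f\in C_b^\infty$ and $N_z(y)=\sup\{|f''(v)|:|v-z|\le|y|+\Delta\}$. Then*
$$|Df(z)|\le\Delta^2\sigma^2\|f^{(4)}\|+\Delta^2\int\min\big\{y^2\|f^{(4)}\|,\ N_z(y)\big\}\,\Pi(dy).$$
*In particular, if $\|f''\|\le b$ and $\|f^{(4)}\|\le b/r^2$, then $\|Df\|\le b\,\Delta^2h(r)$.*

*Proof.* Fix $z$ and let $R(y)=\int_0^1(1-v)f''(z+vy)\,dv$. For $y\ne0$, this equals $(f(z+y)-f(z)-yf'(z))/y^2$. Hence
$$Lf(z)=\gamma f'(z)+\int\Big(R(y)+f'(z)\frac{\mathbf 1_{|y|>1}}y\Big)K(dy),$$
$$\widetilde Lf(z)=cf'(z)+\int\big(IR+f'(z)\,I\iota\big)\,dK.$$
By the choice of $c$, we get $Df(z)=\int(IR-R)\,dK$. Differentiating $R$, and then integrating by parts twice for $y\ne0$, gives
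$$R''(y)=\int_0^1(1-v)v^2f^{(4)}(z+vy)\,dv=\frac1{y^2}\Big(f''(z+y)+\int_0^1(2-6v)f''(z+vy)\,dv\Big).\tag{12}$$
On a cell $[y_0,y_1]$ we have $|IR-R|(y)\le\frac12(y-y_0)(y_1-y)\max_{[y_0,y_1]}|R''|$. Cells have length at most $2\Delta$, so the first form in (12) yields $|IR-R|\le\Delta^2\|f^{(4)}\|$.

It remains to show that $y^2|IR-R|(y)\le\Delta^2N_z(y)$. For $|y|<\Delta$ this holds because $|R|\le N_z(y)/2$ on $[-\Delta,\Delta]$. For $y\ge\Delta$, write $y=y_0+\theta\Delta$ with $y_0\ge\Delta$ a node and $\theta\in[0,1]$. Then $y\le(1+\theta)y_0$. Since $\int_0^1|2-6v|\,dv=5/3$, the second form in (12) gives $|R''|\le\frac83N_z(y)/y_0^2$ on the cell. Therefore
$$y^2|IR-R|(y)\le\tfrac43\,\theta(1-\theta)(1+\theta)^2\,\Delta^2N_z(y)\le\Delta^2N_z(y).$$
The last step holds because the maximum of $\theta(1-\theta)(1+\theta)^2$, attained at $\theta=(1+\sqrt{17})/8$, is below $0.63$. The case $y\le-\Delta$ is symmetric. ∎

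#### Passing from the input to the queue

The *sections* of a function $\Phi$ of two variables are the functions $g(z)=\Phi(\alpha+z^+,\beta+z^-)$ with $\alpha,\beta\ge0$. Let $\varepsilon_\Phi(s)$ be the supremum of $|\mathbb Eg(X_s)-\mathbb Eg(\widetilde X_s)|$ over all sections. The next lemma is a test-function form of the coupling in [7].

**Lemma 2.** *If $\Phi$ is bounded and continuous, then*
$$\big|\mathbb E\Phi(A^+,A^-)-\mathbb E\Phi(\widetilde A^+,\widetilde A^-)\big|\le\int_0^t\varepsilon_\Phi(s)\,\frac{ds}s.$$

*Proof.* Apply (4) to $X$ and $\widetilde X$ with the same $(\ell_n)$ and with conditionally independent $(\xi_n)$ and $(\widetilde\xi_n)$. Replace $\xi_n$ by $\widetilde\xi_n$ for $n=1,2,\dots$ in turn. Conditioning on the lengths and on all other summands shows that the $n$-th replacement changes the expectation of $\Phi$ by at most $\mathbb E\varepsilon_\Phi(\ell_n)$. All four series converge almost surely, so the partially replaced sums converge to the fully replaced ones. Bounded convergence and the second identity in (4) finish the proof. ∎

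*Proof of Theorem 1.* By (10) we may assume $t>0$. If $\Phi$ is bounded and 1-Lipschitz in each variable, its sections $g$ are bounded and 1-Lipschitz. For $\Phi$ as in (10), they are also constant on $(-\infty,-x]$. Convolution with a smooth probability density on a short interval $[0,\epsilon]$ preserves these properties, so we may assume $g\in C_b^\infty$.

(a) Convolve $g$ three times with $U(-\rho,\rho)$ to obtain $g_\rho$. Then $\|g-g_\rho\|\le\rho$, $\|g_\rho''\|\le1/\rho$ and $\|g_\rho^{(4)}\|\le1/\rho^3$. Lemma 1 and (11) give
$$\varepsilon_\Phi(s)\le2\rho+s\Delta^2h(\rho)/\rho.$$
For $s\le t$ take $\rho=r(s/t)^{1/4}$, and use $h(\rho)\le h(r)r^2/\rho^2$. The right side is then at most $(2r+t\Delta^2h(r)/r)(s/t)^{1/4}$. Thus, for every bounded $\Phi$ which is 1-Lipschitz in each variable,
$$\int_0^t\varepsilon_\Phi(s)\,\frac{ds}s\le8r+4t\Delta^2h(r)/r.\tag{13}$$
Now apply (10) and Lemma 2.

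(b) Convolve $g$ only once with $U(-\rho,\rho)$, where $\rho=\Delta\sqrt{\lambda s}$. Then $|g-g_\rho|\le\rho/2$ and $|g_\rho''|\le1/\rho$, and both functions vanish on $(-\infty,-x-\rho]$. With $X$, $\widetilde X$ and $B$ independent, put
$$\eta_s=\sup_{0\le u\le s}\mathbb P\big[X_{s-u}+\widetilde X_u+B+\Delta+\rho>-x\big].$$
Lemma 1 and (11) give
$$\varepsilon_\Phi(s)\le\big(\rho+s\lambda\Delta^2/\rho\big)\eta_s=2\Delta\sqrt{\lambda s}\;\eta_s.$$
Using $\eta_s\le1$ and integrating proves (b).

(c) Let $s\ge s_0$. Then $x+\Delta\le ms/4$ and $\rho\le ms/4$. The variable $W=X_{s-u}+\widetilde X_u+ms$ is centred with variance $ws$, and $\mathbb EB^2=w/\lambda\le ws$. Hence
$$\mathbb P[W+B>ms/2]\le\frac{2ws}{(ms/2)^2}\le\frac{s_0}s.$$
So $\eta_s\le\min\{1,s_0/s\}$ for all $s$, and $\int_0^\infty\varepsilon_\Phi(s)\,ds/s\le8\Delta\sqrt{\lambda s_0}$. ∎

#### Error accumulated over long horizons

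A bound $\varepsilon_\Phi(s)=O(\Delta)$ in Lemma 2 leaves a factor $\log t$. Nothing better holds for general Lipschitz test functions when $X_s$ has a density, because $\widetilde X_s$ lives on a shifted grid. We therefore smooth $\Phi$ *before* applying Lemma 2, so that the cost of the grid is paid only once. Define
$$S(r)=\sum_{j\ge0}2^{-j}\,h(2^jr)\,T(2^jr).$$

**Proposition 1.** *For every Lévy input, if $r\ge\Delta$ and $4\Delta^2S(r)\le r^2$, then $\mathrm{err}^*\le Cr$.*

*Proof.* Let $k$ be the probability density proportional to $(\sin(z/8)/z)^4$. It is even, has a finite first moment, and its Fourier transform vanishes outside $[-\frac12,\frac12]$. Fix a real even Schwartz function $V$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $k_r(z)=k(z/r)/r$ and $V_r(z)=V(z/r)/r$. Then $k_r*V_r=k_r$.

Take $\Phi$ as in (10), and let $\Psi$ be its convolution with $k_r$ in each variable. Then $\|\Phi-\Psi\|\le Cr$, and $\Psi$ is bounded and 1-Lipschitz in each variable. By (10) and Lemma 2, it suffices to prove
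$$\int_0^\infty\varepsilon_\Psi(s)\,\frac{ds}s\le Cr.$$
Let $t_0=1/h(r)$. By (13), the integral over $(0,t_0]$ is at most $8r+4\Delta^2/r\le12r$. For $s>t_0$, we split each section $g$ of $\Psi$ into $g-g*V_r$ and $g*V_r$. All bounds below are uniform over the sections.

*The part $g-g*V_r$.* Let $g_+(z)=\Psi(\alpha+z,\beta)$ and $g_-(z)=\Psi(\alpha,\beta-z)$ for $z\in\mathbb R$. Then $g=g_+$ on $[0,\infty)$ and $g=g_-$ on $(-\infty,0]$, and $|g_+(z)-g_-(z)|\le2|z|$. Both $g_+$ and $g_-$ are convolutions of bounded functions with $k_r$, so $g_\pm*V_r=g_\pm$. For $z\ge0$ this gives
$$g(z)-g*V_r(z)=\int_{y>z}(g_+-g_-)(z-y)\,V_r(y)\,dy,$$
and there is a symmetric formula for $z\le0$. Consequently,
$$|g(z)-g*V_r(z)|\le2\int_{|y|>|z|}|y|\,|V_r(y)|\,dy\le Cr\,(1+|z|/r)^{-2}.$$
Sum over intervals of length $r$ and use (5) and (9). The expectation of the right side at $z=X_s$ or at $z=\widetilde X_s$ is at most $Cr\sqrt{t_0/s}$. Its integral against $ds/s$ over $(t_0,\infty)$ is at most $Cr$.

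*The part $g*V_r$.* We use a Littlewood–Paley decomposition. Put $r_j=2^jr$ and $g_j=g*(V_{r_j}-V_{r_{j+1}})$, so that
$$g*V_r=\sum_{j<n}g_j+g*V_{r_n}.$$
We have $g_j\in\mathcal A_{r_j}$. Also $\|g_j\|\le Cr_j$, since $g$ is 1-Lipschitz and the kernel has integral zero.

By Bernstein's inequality and Lemma 1, every bounded continuous $F$ with spectrum in $[-1/r_j,1/r_j]$ satisfies
$$\|DF\|\le d_j\|F\|,\qquad d_j:=\Delta^2h(r_j)/r_j^2.$$
Since $d_n\to0$ and $\|g*V_{r_n}\|\le C\|g\|$, equation (11) shows that $(\widetilde{\mathcal P}_s-\mathcal P_s)(g*V_{r_n})\to0$ for fixed $s$. So only the $g_j$ contribute.

Write $T_j=T(r_j)$. By assumption, $d_jT_j\le\Delta^2S(r)/r^2\le\frac14$. Hence (11) shows that $\widetilde{\mathcal P}_{T_j}$ has norm at most $\frac12+\frac14$ on $\mathcal A_{r_j}$. Both semigroups are contractions which preserve $\mathcal A_{r_j}$. On this space, $\widetilde{\mathcal P}_u\mathcal P_{s-u}$ therefore has norm at most
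$$(3/4)^{\lfloor u/T_j\rfloor+\lfloor(s-u)/T_j\rfloor}\le(3/4)^{s/T_j-2}.$$
Applying (11) again, with $D$ moved to the left, gives
$$\|(\widetilde{\mathcal P}_s-\mathcal P_s)g_j\|\le C\,s\,d_jr_j\,(3/4)^{s/T_j}.$$
We integrate against $ds/s$ and sum over $j$. The result is at most
$$C\sum_jd_jr_jT_j=C\Delta^2S(r)/r\le Cr.\qquad∎$$

To apply the proposition we need bounds on the smoothing times. They are proved in Appendix 1. Write $K_r=K([-r,r])$.

**Lemma 3.**

1. *If $K_r>0$, then $T(r)\le64\pi^2r^2/K_r$.*
2. *If $\Pi$ is monotone, then $h(r)T(r)\le C$ for all $r>0$.*
3. *If the law of $X_1$ has a non-zero absolutely continuous part, then $T$ is bounded near $0$.*
4. *If $X$ is non-lattice and $\mathbb E|X_1|<\infty$, then $T$ is bounded on compact subsets of $(0,\infty)$.*

*Proof of Theorem 2.* (a) By Lemma 3(2), $S$ is bounded by an absolute constant. Apply Proposition 1 with $r$ a sufficiently large absolute multiple of $\Delta$.

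For the other two parts, fix $r_*$ with $K_{r_*}>0$. By Lemma 3(1), the terms of $S(r)$ with $r_j=2^jr\ge r_*$ sum to at most
$$\frac{Cr}{K_{r_*}}\sum_{r_j\ge r_*}r_jh(r_j)\le\frac{Cr}{K_{r_*}}\int\frac{K(dy)}{\max\{r_*,|y|\}}.\tag{14}$$
The integral is finite because $\mathbb E|X_1|<\infty$.

(c) If $X$ is non-lattice, the finitely many remaining terms are finite by Lemma 3(4). So $S(r)<\infty$ for each $r$, and Proposition 1 gives $\limsup_{\Delta\to0}\mathrm{err}^*\le Cr$. Now let $r\to0$. The converse follows from Theorem 3(a).

(b) In all three cases $X$ is non-lattice. We check that $hT$ is bounded near $0$.

- If $\sigma>0$, use Lemma 3(1), $K_r\ge\sigma^2$, and $r^2h(r)\le h(1)$ for $r\le1$.
- In the compound Poisson case, use Lemma 3(3) and $h\le\lambda$.
- In the third case, let $X^\circ$ be $X$ without its jumps of absolute size at least $\delta$. Adding an independent Lévy process cannot increase $T$, so $T\le T^\circ\le C/h^\circ$ by Lemma 3(2). Moreover $h\le h^\circ+\Pi(|y|\ge\delta)$, and $h^\circ(r)\ge h^\circ(1)>0$ for $r\le1$.

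By Lemma 3(4), $hT$ is then bounded on $(0,r_*]$. Together with (14), this shows that $b:=\sup_rS(r)/(1+r)$ is finite. Choose $\kappa\ge1$ with $\kappa^2\ge4b(1+\kappa)$. For $\Delta\le1$, Proposition 1 applies with $r=\kappa\Delta$.

Finally, $S$ does not depend on $\gamma$, because translations are isometries of $\mathcal A_r$. Multiplying $K$ by a positive number multiplies $h$ and divides $T$ by that number, which also leaves $S$ unchanged. ∎

#### Error caused by truncation

To obtain a finite chain, let $M=M_\Delta\Delta$ and replace every initial or target state above $M_\Delta$ by $M_\Delta$. A superscript $M$ refers to this chain. If both chains are driven by $\widehat X$, then $\widehat Q^M\le\widehat Q$. The gap grows only when an overshoot above $M$ is cut off, and by at most that overshoot. As in [11], the additional error can thus be bounded using the finite chain itself:
$$\begin{aligned}\mathrm{WD}(\widetilde\mu_t,\widetilde\mu_t^M)\le\mathbb E\big[\widehat Q_t-\widehat Q_t^M\big]\le{}&\mathbb E(\widehat Q_0-M)^++\Delta\int_0^t\sum_{i,j}p_s^M(i)\,q_j\,(i+j-M_\Delta)^+\,ds\\&+\Delta\,\mathbf 1_{c>0}\sum_{1\le n\le t/\tau}p^M_{n\tau-}(M_\Delta).\end{aligned}$$
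If $Q_0$ and $X_1^+$ are integrable, dominated convergence shows that the expected gap tends to $0$ as $M\to\infty$, for fixed $t$ and $\Delta$. An overloaded queue necessarily needs $M$ to grow with $t$. The next statement shows that in the stable case one finite chain can serve for all times.

**Proposition 2.** *Let $\mathbb EX_1<0$, $\operatorname{Var}X_1<\infty$ and $Q_0\le x_0$. For fixed $\Delta$, we have $\sup_t\mathrm{WD}(\widetilde\mu_t,\widetilde\mu_t^M)\to0$ as $M\to\infty$.*

*Proof.* Fix $t$. The process $X'_u=\widetilde X_t-\widetilde X_{t-u}$, continued independently beyond $u=t$, is a left-continuous copy of $\widetilde X$. Put
$$x'=x_0+2\Delta,\qquad\Gamma=\sup\{u:X'_u\ge-x'\},\qquad R=x'+2\sup_{u\le\Gamma}|X'_u|.$$
Since $X'$ drifts to $-\infty$, both $\Gamma$ and $R$ are finite almost surely.

The paths of $\widehat X$ are step functions. So there is a time $v\le t$, with $v=0$ or $\widehat Q_v=0$, such that $\widehat Q$ and $\widehat X$ have the same increments on $[v,t]$. From $\widehat Q_t\ge0$ we get $X'_{t-v}\ge-x'$. Hence $t-v\le\Gamma$, and $\widehat Q\le R$ on $[v,t]$. If $R\le M$, the two chains agree on $[v,t]$. Therefore
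$$\widehat Q_t-\widehat Q_t^M\le\big(x'+\sup_uX'_u\big)\mathbf 1_{R>M}.$$
The law of the right side does not depend on $t$. The supremum is integrable, because $X'$ has negative mean and finite variance ([9], [1, Chapter X]). Dominated convergence finishes the proof. ∎

## 4 Numerical Example

We evaluate the bounds for the main example of [11]: an M/G/1 queue with unit speed, $\lambda=\frac14$, $B\sim U(1,5)$ and $Q_0=1$. These are values of the formulas; we report no implementation or running times.

Here $m=\frac14$ and $w=\frac{31}{12}$, so $s_0=\frac{992}3$ for $\Delta\le1$. Theorem 1 gives
$$\mathrm{err}(t)\le\Delta\min\{2+2\sqrt t,\ 75\},$$
whereas (1) is approximately $\Delta(1+\frac7{16}t)$ for small $\Delta$. The table shows both in units of $\Delta$, without truncation terms.

| $t$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $\to\infty$ |
|---|---|---|---|---|---|
| Bound (1) | 5.4 | 45 | 439 | 4376 | $\infty$ |
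| Theorem 1 | 8.4 | 22 | 66 | 75 | 75 |

The numerical refinement used in [11] reduces one part of the slope $\frac7{16}$, but leaves the part $\lambda^2\,\mathbb EB=\frac3{16}$ unchanged.

The two other examples of [11] are an overloaded queue with Erlang job sizes and a critical queue with downward Pareto jumps of infinite variance. Both have jump densities and finite mean. By Theorem 2(b), the error of our chain before truncation is $O(\Delta)$ uniformly in time in both cases.

## 5 Conclusion

Rounding the measure $\sigma^2\delta_0+y^2\Pi(dy)$ to a grid gives a Markov chain approximation for every Lévy-driven queue. For compound Poisson input, its error before truncation grows at most like $\Delta\sqrt{\lambda t}$, and deterministic job sizes show that this order is sharp. Under the conditions of Theorem 2(a) or (b), the error is of order $\Delta$ at all times and all loads.

It remains open to obtain constants of practical size in Theorem 2. Queues whose service speed depends on the workload, also suggested in [11], are not covered, because the representation (4) is not available for them.

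## Appendix

### Appendix 1 Smoothing times

We prove Lemma 3. In each part, $g\in\mathcal A_r$.

(1) Let $F=\mathcal P_tg$. Let $W_t$ be the sum of the Brownian part of $X_t$ and its compensated jumps of absolute size at most $r$, so that $\mathbb EW_t^2=tK_r$. Gaussian integration by parts and Mecke's formula for the jumps give
$$\mathbb E\big[W_t\,g(z+X_t)\big]=t\sigma^2F'(z)+t\int_{|y|\le r}y\,\big(F(z+y)-F(z)\big)\,\Pi(dy).$$
For infinite $\Pi$, this follows by restricting the jumps in $W_t$ to $|y|>\epsilon$ and letting $\epsilon\to0$ in $L^2$.

Bernstein's inequality gives $\|F''\|\le\|F'\|/r$. Hence $|F(z+y)-F(z)-yF'(z)|\le\frac12|y|\,\|F'\|$ for $|y|\le r$, and the right side differs from $tK_rF'(z)$ by at most $\frac12tK_r\|F'\|$. The left side has absolute value at most $\|g\|\sqrt{tK_r}$. Taking the supremum over $z$ and using (6), we get
$$\|F\|\le2\pi r\|F'\|\le\frac{4\pi r}{\sqrt{tK_r}}\,\|g\|.$$
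The factor equals $\frac12$ at $t=64\pi^2r^2/K_r$.

(2) Let $p$ be the monotone density of $\Pi$, and let $R=8\pi r$. Let $\nu\le\Pi$ be the measure with density $p(y)$ for $|y|>R$, $p(R)$ on $(0,R]$, and $p(-R)$ on $[-R,0)$. Let $b=\nu(\mathbb R)$. The density of $\nu$ has total variation at most $2(p(R)+p(-R))\le2b/R$. By (6), the operator $\mathcal Ng(z)=\int g(z+y)\,\nu(dy)$ satisfies
$$\|\mathcal Ng\|\le2\pi r\,\|(\mathcal Ng)'\|\le2\pi r\,\frac{2b}R\,\|g\|=\frac b2\,\|g\|.$$
The compound Poisson semigroup $e^{t(\mathcal N-b)}$ is a factor of $\mathcal P_t$, and its norm on $\mathcal A_r$ is at most $e^{-bt/2}$. So $T(r)\le2/b$ if $b>0$.

By monotonicity, $K_r\ge r^3(p(r)+p(-r))/3$. Therefore
$$h(r)\le\frac{K_r}{r^2}+R\,\big(p(r)+p(-r)\big)+b\le(1+24\pi)\frac{K_r}{r^2}+b.$$
Together with part (1), this bounds $h(r)T(r)$ by an absolute constant.

(3) Let $p$ be the density of the absolutely continuous part of the law of $X_1$, and let $\eta>0$ be its mass. Choose $p_1\in C_c^\infty$ with $\|p-p_1\|_{L^1}\le\eta/4$. Applying (6) to the convolution with $p_1$ gives
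$$\|\mathcal P_1g\|\le\big(1-\eta+\eta/4+2\pi r\|p_1'\|_{L^1}\big)\|g\|.$$
For small $r$ the factor is at most $1-\eta/2$. Iterating bounds $T(r)$ independently of $r$.

(4) Fix a compact range of $r$. Choose a Schwartz function $\psi$ such that $\widehat\psi$ has compact support in $\mathbb R\setminus\{0\}$ and equals $1$ near all the corresponding sets $\{1/(4r)\le|u|\le1/r\}$. Then $\mathcal P_ng=g*\psi_n$, where $\widehat\psi_n=\varphi^n\widehat\psi$. The function $\varphi$ is continuously differentiable, and $|\varphi|\le\theta$ on the support of $\widehat\psi$ for some $\theta\in(0,1)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\psi_n\|_{L^1}\le C\big(\|\widehat\psi_n\|_{L^2}+\|\widehat\psi_n'\|_{L^2}\big)=O(n\theta^n).$$
For large $n$ this is at most $\frac12$, and then $T(r)\le n$ on the whole range. ∎

### Appendix 2 Lower bounds

We prove Theorem 3. Let $\chi(u)=\mathbb Ee^{iuY_1}$, and let $E_n$ be $\Delta/2$ plus the supremum of $\mathrm{err}(n\tau)$ over deterministic initial workloads $x$. The function $z\mapsto e^{iuz}$ is $|u|$-Lipschitz, and the lifting costs at most $\Delta/2$. Letting $x\to\infty$ gives
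$$E_n\ge\frac{\big|\,|\varphi(u)|^{n\tau}-|\chi(u)|^n\,\big|}{|u|}\qquad(u\ne0).\tag{15}$$

(a) If $Y_1$ is not constant, then $|\chi(2\pi/a)|<1$, because $a\mathbb Z\cap\Delta\mathbb Z=\{0\}$. On the other hand, $|\varphi(2\pi/a)|=1$. If $Y_1$ is constant, then $|\chi(\pi/a)|=1$, whereas $|\varphi(\pi/a)|<1$ by maximality of $a$. In both cases, let $n\to\infty$ in (15).

(b) Let $Y$ be the difference of two independent copies of $Y_1$, so that $|\chi(u)|^2=\mathbb E\cos(uY)$. Put $p=\mathbb P[Y\notin2a\mathbb Z]$ and $n_1=\lceil1/(\lambda\tau)\rceil$. Then $1/\lambda\le n_1\tau\le2/\lambda\le t$.

Suppose first that $p\le1/(4n_1)$. Then
$$|\chi(\pi/a)|^{n_1}\ge(1-2p)^{n_1/2}\ge2^{-1/2},\qquad|\varphi(\pi/a)|^{n_1\tau}\le e^{-2}.$$
So (15) gives $E_{n_1}\ge a/6$.

Now suppose that $p>1/(4n_1)$, so that $p\ge\lambda\tau/8$. We use the inequality
$$\frac1N\sum_{j=1}^N(1-\cos2\pi j\delta)\ge\frac18\min\{1,N^2\delta^2\}\qquad(N\in\mathbb N,\ 0<\delta\le\tfrac12).\tag{16}$$
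If $N\delta\ge1$, it follows from $|\sum_j\cos2\pi j\delta|\le1/(2\delta)$. If $N\delta<1$, the terms with $j\le\lceil N/2\rceil$ have $j\delta\le\frac23$ and hence $1-\cos2\pi j\delta\ge3j^2\delta^2$. Summing these terms gives (16).

Since $2a/\Delta$ is odd, $Y/a$ has distance at least $\Delta/(2a)$ from $\mathbb Z$ whenever $Y\notin2a\mathbb Z$. Take $N=\lceil a/(\Delta\sqrt{\lambda t})\rceil$. By (16), some $j\le N$ satisfies
$$1-|\chi(2\pi j/a)|^2\ge\frac p{32\lambda t}\ge\frac\tau{256\,t}.$$
For $n=\lfloor t/\tau\rfloor\ge t/(2\tau)$, it follows that $|\chi(2\pi j/a)|^n\le e^{-1/1024}$. Since $|\varphi(2\pi j/a)|=1$, inequality (15) gives
$$E_n\ge\big(1-e^{-1/1024}\big)\frac a{2\pi N}\ge\frac{1-e^{-1/1024}}{4\pi}\min\{a,\Delta\sqrt{\lambda t}\}.\qquad∎$$
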